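# Sharp Thresholds for Worst-Case Stability of Deep Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory divides randomly initialized deep networks into an ordered and a chaotic phase by means of one number $\chi_*$, the factor by which a layer multiplies the squared size of a typical perturbation. We determine whether this phase diagram also describes the worst input, for tanh, erf and similar sigmoids with Gaussian weights and biases. If $\chi_*\le 1$, the global Lipschitz constant at depth $L$ is, with high probability, at most $C(\chi_*+\varepsilon)^{L/2}$ for all $L$ at once. The constant $C$ does not depend on the width, even when the input dimension equals the width. If $\chi_*>1$, the Lipschitz constant grows at a strictly larger exponential rate than mean-field theory predicts. The same threshold governs tied weights: a random equilibrium model has exactly one equilibrium with high probability if $\chi_*<1$, and exponentially many in expectation if $\chi_*>1$.

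**Keywords:** Edge of chaos; Random neural networks; Lipschitz constant; Deep equilibrium models; Volume growth

## 1. Introduction

The response of a deep network to small changes of its input affects both its robustness and its trainability. At random initialization, the standard account of this response is mean-field theory [1, 2], which goes back to [3]. The theory attaches a number $\chi_*$ to the weight variance $\sigma_w^2$ and the bias variance $\sigma_b^2$. In a wide network, a perturbation is multiplied by about $\chi_*^{L/2}$ after $L$ layers. The curve $\chi_*=1$ is called the edge of chaos, and it is widely used to choose initializations.

This prediction concerns an input that is fixed before the weights are drawn. Robustness, forgetting of the initial state and uniqueness of a fixed point concern all points at once. Wainrib and Galtier [4] stress this gap for reservoirs, where the mean-field criterion gives only a local form of stability. For the same reason, Berlyand et al. [5] define a separate *global* edge of chaos. The general worst-case tool, a product of operator norms, gives contraction only for $\sigma_w<1/2$, whatever the bias.

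**Motivation.** With nonzero biases, the ordered phase of a tanh network contains arbitrarily large values of $\sigma_w$. Once $\sigma_w>1$, stability depends on neurons being partly saturated. An adversary who chooses the input after seeing the weights can remove this saturation, and can even make every preactivation of the first layer vanish. If some of this effect could be sustained through the layers, part of the ordered phase would be unstable. This raises the following question.

> *Does the mean-field phase diagram remain valid for the worst input?*

We show that the location of the transition remains valid, and that the growth rate remains valid if and only if $\chi_*\le1$.

| Work | Model | Points covered | Stability condition |
|---|---|---|---|
| Operator norms | deep or tied | all | $\sigma_w<1/2$ |
| [6] | equilibrium | all | $\sigma_w<1/\sqrt2$ |
| [7] | one recurrent step | fixed in advance | $\sigma_w<1$ |
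| [1, 2] | deep | fixed in advance | $\chi_*<1$ |
| Ours | deep or equilibrium | all | $\chi_*<1$ |

*Table 1: Conditions for contraction, or for a unique equilibrium, specialized to wide Gaussian tanh networks.*

**Main contributions.**

- For $\chi_*\le1$, we prove that the global Lipschitz constant has the mean-field exponential rate. The upper bound holds at all depths and has no dimension-dependent prefactor.
- For $\chi_*>1$, we prove that some inputs keep an atypically low level of saturation in every layer. The worst-case rate is then strictly larger than the mean-field rate.
- For tied weights, we prove that the equilibrium is unique throughout the ordered phase, and that the expected number of equilibria is exponential throughout the chaotic phase.

### 1.1. Technical Novelty

A net whose mesh is exponentially small in the depth turns pointwise estimates into uniform ones, as in [8]. In input dimension $d$ such a net has $e^{\Theta(dL)}$ points, so a direct union bound needs the width to exceed $dL$. We use such a mesh only inside blocks of bounded length, and we cover the image afresh after each block. Three ingredients are needed.

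*Volumes.* The number of covering balls is governed by the growth of $k$-dimensional volumes, as in the classical arguments of [9, 10]. When $k$ is proportional to the width, the expected volume is dominated by atypical trajectories. Our main estimate shows that it still contracts by $\chi_*^{k/2}$ per layer, up to polynomial factors, once lengths are divided by a capped standard deviation of the preactivations. The proof reduces to a bound on the Gaussian-weighted arc length of the graph of the activation.

*Nonlinear remainders.* On a ball of radius proportional to the square root of the width, the Jacobian is not close to constant. However, the Taylor remainders lie in small $\ell_1$-balls, which have little metric entropy [11]. This removes the dependence on the dimension.

*Selection.* In the chaotic phase, we keep at each layer only those inputs whose signal cancels part of the bias. Expansion restores the diversity lost in this selection. We measure diversity by an energy integral, a device familiar from stochastic flows [12].

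### 1.2. Other Related Work

The Jacobian spectrum at a fixed input is studied in [13], and expected volume distortion in ReLU networks in [14]. Near-optimal Lipschitz bounds for ReLU networks that are wide relative to their input dimension and depth are given in [15]. The work [16] computes the stability frontier of driven reservoirs in an infinite-width kernel limit. Kac–Rice counts of equilibria of random systems appear in [17, 18, 19, 20], and we compare with them in Section 3.3.

## 2. Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\xi$ for a standard normal variable. The network of width $N$ and depth $L$ is
$$x^0=x\in\mathbb R^N,\qquad h^\ell=W^\ell x^{\ell-1}+b^\ell,\qquad x^\ell=\phi(h^\ell),\qquad f_L(x)=x^L .$$
All parameters are independent, with $W^\ell_{ij}\sim\mathcal N(0,\sigma_w^2/N)$, $b^\ell_i\sim\mathcal N(0,\sigma_b^2)$ and $\sigma_w,\sigma_b>0$. A generic layer is denoted by $(W,b)$. The Jacobian and the Lipschitz constant are
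$$J_L(x)=D^LW^L\cdots D^1W^1,\qquad D^\ell=\operatorname{diag}\phi'(h^\ell),\qquad \operatorname{Lip}(f_L)=\sup_{x\in\mathbb R^N}\|J_L(x)\| .$$

**Assumption 1 (Sigmoid activation).** The function $\phi:\mathbb R\to[-1,1]$ is odd and is concave on $[0,\infty)$. Its derivative is $\beta$-Lipschitz, and $\phi'(0)=1$.

This assumption is in force throughout. It is essentially the class considered in [4], and it covers $\tanh s$, $\operatorname{erf}(\sqrt\pi s/2)$ and $s/(1+|s|)$. It implies that $\phi'$ is even, takes values in $[0,1]$ and is nonincreasing on $[0,\infty)$. It also implies that $\phi(s)-s\phi'(s)$ is nonnegative and nondecreasing on $[0,\infty)$.

The mean-field maps are
$$V(q)=\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(\sqrt q\,\xi)^2,\qquad \chi(q)=\sigma_w^2\,\mathbb E\,\phi'(\sqrt q\,\xi)^2 .$$
By Lemma 10, $V$ has a unique fixed point $q_*$. It lies in $\mathcal I=[\sigma_b^2,\sigma_b^2+\sigma_w^2]$.

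**Definition 1 (Phases).** Let $\chi_*=\chi(q_*)$. The network is *ordered* if $\chi_*<1$, *critical* if $\chi_*=1$ and *chaotic* if $\chi_*>1$.

Since $\chi(q)\to0$ as $q\to\infty$, every $\sigma_w$ is ordered for large enough $\sigma_b$.

**Definition 2 (Equilibrium model).** An equilibrium of the layer $(W,b)$ is a solution $h\in\mathbb R^N$ of $h=W\phi(h)+b$. We denote the number of equilibria by $\mathcal Z$.

This is the basic deep equilibrium model [21]. Injecting a fixed input $z$ through an independent standard Gaussian matrix replaces $\sigma_b^2$ by $\sigma_b^2+\|z\|^2$.

## 3. Main Results

Let $\mathcal X=[-1,1]^N$, which contains every hidden state. Put
$$q(x)=\sigma_b^2+\frac{\sigma_w^2}{N}\|x\|^2,\qquad \hat V(h)=q(\phi(h)),\qquad \hat\chi(h)=\frac{\sigma_w^2}{N}\|\phi'(h)\|^2 .$$
For fixed $x$, the vector $h=Wx+b$ has law $\mathcal N(0,q(x)I)$. Hence $\hat V(h)$ and $\hat\chi(h)$ have means $V(q(x))$ and $\chi(q(x))$.

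Let $K=3\sigma_w+1$, and let $\mathcal W_T$ be the event that $\|W^\ell\|\le K$ for all $\ell\le T$. Let $\omega_k(A)$ be the product of the $k$ largest singular values of $A$, with $\omega_0=1$.

Constants $c,C>0$ may depend on $\phi,\sigma_w,\sigma_b$ and on fixed accuracy parameters. They never depend on $N$, and they depend on a depth only where this is stated.

### 3.1. Lipschitz Constants in the Ordered and Critical Phases

For $0\le k\le N$, define
$$\Gamma_k(h)=k!\Big(\frac{\sigma_w^2}{N}\Big)^k\sum_{|S|=k}\ \prod_{i\in S}\phi'(h_i)^2 .$$
Up to a small correction, this is the mean squared expansion of $k$-volumes by a layer with preactivation $h$. Our first proposition is the central estimate.

**Proposition 1.** *Assume $\chi_*\le1$. There are $c_0,C>0$ such that for all $q\in\mathcal I$, $0\le k\le N$ and $h\sim\mathcal N(0,qI)$,*
$$\mathbb E\Big[(1+\|h\|^2)\,\Gamma_k(h)^{1/2}\Big(\frac{q\wedge q_*}{\hat V(h)\wedge q_*}\Big)^{k/2}\Big]\le CN^3\chi_*^{k/2}e^{-c_0k^2/N}.$$

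**Remark 1.** A layer with $q<q_*$ may have $\chi(q)>1$ and expand volumes. The ratio in Proposition 1 charges this expansion to the layer that lowered the variance. The ratios telescope along a trajectory, which gives the next result.

**Proposition 2.** *Assume $\chi_*\le1$ and put $C_1=2\sqrt{q_*}/\sigma_b$. For all $x\in\mathcal X$, $T\ge1$ and $0\le k\le N$,*
$$\mathbb E\,\omega_k(J_T(x))\le C_1^N(CN^3)^Te^{-c_0k^2T/N}.$$

The following two propositions hold in every phase. The first converts volumes into covering numbers.

**Proposition 3.** *For each $T$ there is $r_0>0$ such that the following holds on $\mathcal W_T$ for all $N$, $r\le r_0$ and $x\in\mathcal X$. The image under $f_T$ of the ball of radius $r\sqrt N$ around $x$ is covered by at most $(5e)^N\max_k\omega_k(J_T(x))$ balls of the same radius with centers in $\mathcal X$.*

The second controls the local Lipschitz constant
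$$\Lambda(x)=\sup\{\|J_T(y)\|:\|y-x\|\le r\sqrt N\}.$$

**Proposition 4.** *For each $\lambda>\sqrt{\chi_*}$ there are $c_1,T_1>0$ with the following property. For each $T\ge T_1$ there is $r_1>0$ such that for all $r\le r_1$, all large $N$ and all $x\in\mathcal X$,*
$$\mathbb P\big(\mathcal W_T\cap\{\Lambda(x)>\lambda^T\}\big)\le e^{-c_1NT}.$$

Together these give our first theorem, which is proved in Section 4.2.

**Theorem 5.** *Assume $\chi_*\le1$ and let $\lambda>\sqrt{\chi_*}$. There are $c,C>0$ such that for every $N\ge C$, with probability at least $1-e^{-cN}$,*
$$\operatorname{Lip}(f_L)\le C\lambda^L\qquad\text{for all }L\ge1 .$$

### 3.2. Lipschitz Constants in the Chaotic Phase

In the chaotic phase, nearby points separate in a strong sense. Let $d(x,y)=\operatorname{dist}(y,\mathbb Rx)/\sqrt N$ and $F(x)=\phi(Wx+b)$.

**Proposition 6.** *Assume $\chi_*>1$. There are $u\in(0,1/4)$, $\theta>1$ and $C_2$ such that the following holds for large $N$ and $p=uN$. If $x,y\in\mathcal X$, $q(y)\le q_*$ and $\mathcal G=\{\|W\|\le K,\ \hat\chi(Wy+b)\ge1\}$, then*
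$$\mathbb E\big[\mathbf 1_{\mathcal G}\,d(F(x),F(y))^{-p}\big]\le 2\big(\theta\, d(x,y)\big)^{-p}+C_2^p .$$

This leads to part (b) of the next theorem, proved in Section 4.3. Part (a) is the classical mean-field lower bound.

**Theorem 7.** *(a) In every phase, for each fixed $L$ and $\varepsilon>0$, $\mathbb P\big(\operatorname{Lip}(f_L)\ge\chi_*^{L/2}-\varepsilon\big)\to1$ as $N\to\infty$.*

*(b) If $\chi_*>1$, there is $\varepsilon_0>0$ such that for every fixed $L$, $\mathbb P\big(\operatorname{Lip}(f_L)\ge(\chi_*+\varepsilon_0)^{L/2}\big)\to1$ as $N\to\infty$.*

Theorems 5 and 7 immediately answer the question of Section 1.

**Corollary 8.** *Let $\mathsf m_{N,L}$ be a median of $\operatorname{Lip}(f_L)$. If $\chi_*\le1$, then*
$$\lim_{L\to\infty}\liminf_{N\to\infty}\mathsf m_{N,L}^{1/L}=\lim_{L\to\infty}\limsup_{N\to\infty}\mathsf m_{N,L}^{1/L}=\sqrt{\chi_*}.$$
*If $\chi_*>1$, then $\liminf_L\liminf_N\mathsf m_{N,L}^{1/L}>\sqrt{\chi_*}$. In particular, there is a fixed depth $L$ with $\mathbb P(\operatorname{Lip}(f_L)\le\frac12)\to1$ if and only if $\chi_*<1$.*

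**Discussion with the existing work.** The closest work is [5]. It gives conditions on the variance under which a random autoencoder has a unique stable fixed point, and it bounds the global edge of chaos of bias-free ReLU networks from below. For sigmoids, Corollary 8 identifies the large-depth contraction threshold exactly, at every positive bias variance. Throughout the ordered phase, iterating a sufficiently deep $f_L$ therefore converges to one fixed point from every starting point, with high probability.

### 3.3. Uniqueness of Equilibria for Tied Weights

A single layer need not be a contraction in the ordered phase. Proposition 1 nevertheless controls its fixed points, as we show in Section 4.4.

**Theorem 9.** *(a) If $\chi_*<1$, there is $c>0$ such that $\mathbb E\mathcal Z\le1+e^{-cN}$ and $\mathbb P(\mathcal Z=1)\ge1-e^{-cN}$ for all large $N$.*

*(b) If $\chi_*>1$, there is $c>0$ such that $\mathbb E\mathcal Z\ge e^{cN}$ for all large $N$.*

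**Discussion with the existing work.** The monotonicity condition of [6] requires $(W+W^\top)/2\prec I$, which for Gaussian weights means $\sigma_w<1/\sqrt2$. Wainrib and Touboul [17] linked the onset of chaos at $\sigma_w=1$ in the network without input to an explosion of the number of equilibria. The works [19, 20] express this number through an optimization over distributions of preactivations. Theorem 9 proves that the two transitions coincide along the whole curve $\chi_*=1$, and that below it no atypical equilibrium exists. Part (b) concerns only the expectation.

## 4. Proofs of the Main Results

Section 4.1 collects tools. Sections 4.2, 4.3 and 4.4 prove the results of Sections 3.1, 3.2 and 3.3, respectively.

### 4.1. Useful Lemmas

Besides the inequalities of Hoeffding and Bernstein, we use the following standard facts [22, 23]. Here $g$ is a standard Gaussian vector.

- **(G1)** If $H$ is $a$-Lipschitz, then $\mathbb Ee^{t(H(g)-\mathbb EH(g))}\le e^{t^2a^2/2}$ for all real $t$. Hence $\mathbb P(H(g)-\mathbb EH(g)>t)\le e^{-t^2/2a^2}$ for $t>0$, and $\operatorname{Var}H(g)\le a^2$.
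- **(G2)** For a standard Gaussian $N\times T$ matrix $Z$, $\mathbb E\|BZ\|\le\|B\|_F+\sqrt T\|B\|$. With (G1), this gives $\mathbb P(\|W\|>K)\le e^{-N/2}$, and $\mathbb E\|W\|^p\le K_1^p$ for $0<p\le N$ and a constant $K_1\ge K$.
- **(G3)** (Sudakov) If $x_1,\dots,x_n$ have pairwise distances at least $a$, then $\mathbb E\max_i\langle g,x_i\rangle\ge ca\sqrt{\log n}$. Also, $\mathbb E\max_i\langle g,x_i\rangle\le\sqrt{2\log n}\max_i\|x_i\|$.
- **(G4)** (Anderson) For fixed $v$ and $A$, $\mathbb P(\|v+Ag\|\le t)\le\mathbb P(\|Ag\|\le t)$.
- **(G5)** (Chebyshev) If $\psi\ge0$ is even and nonincreasing on $[0,\infty)$, then $\mathbb E\,\xi^2\psi(\xi)\le\mathbb E\,\psi(\xi)$.

Let $G$ denote an $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. For fixed $x$ and $q=q(x)$, Gaussian regression shows that, conditionally on $Wx+b=h$,
$$W\overset{d}{=}M+\sigma_wG\Sigma^{1/2},\qquad M=\frac{\sigma_w^2}{Nq}hx^\top,\qquad\Sigma=I-\frac{\sigma_w^2}{Nq}xx^\top. \tag{1}$$

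**Lemma 10.** *(a) $V$ is strictly increasing. The map $\chi$ is strictly decreasing, and it is Lipschitz on $\mathcal I$.*

*(b) $V$ has a unique fixed point $q_*\in\mathcal I$, and $|V(q)-q_*|\le\vartheta|q-q_*|$ with $\vartheta=1-\sigma_b^2/q_*$.*

*(c) The function $\Delta(q)=q\chi(q)-V(q)+\sigma_b^2$ is positive and nondecreasing on $(0,\infty)$, and*
$$\Delta(q)=\sigma_w^2\,q\,\mathbb E\big(\phi(s)/s-\phi'(s)\big)^2,\qquad s=\sqrt q\,\xi. \tag{2}$$
*If $\chi_*\le1$, then*
$$m-\sigma_b^2+\Delta(v)\le\chi_*m\qquad\text{for all }v,m\in(0,q_*]. \tag{3}$$

*Proof.* (a) The functions $\phi^2$ and $\phi'^2$ are continuous, nonconstant and monotone in $|s|$. Moreover, $|\chi(q)-\chi(q')|\le2\beta\sigma_w^2|\sqrt q-\sqrt{q'}|$.

(b) A fixed point exists because $V$ maps $\mathcal I$ continuously into itself. Since $\phi(s)/s$ is nonincreasing in $|s|$, the ratio $(V(q)-\sigma_b^2)/q$ is nonincreasing. It equals $\vartheta$ at $q_*$. Hence $V(q)$ lies between $q_*$ and $\sigma_b^2+\vartheta q=q_*+\vartheta(q-q_*)$. This gives the inequality and uniqueness.

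(c) We have $(\phi/s-\phi')^2=\phi'^2-(\phi^2/s)'$, so Gaussian integration by parts gives (2). Equivalently,
$$\Delta(q)=\sigma_w^2\,\mathbb E\big[(\phi(s)-s\phi'(s))^2/\xi^2\big].$$
This is nondecreasing in $q$, and it is positive because $\phi$ is not linear. Finally, $\Delta(v)\le\Delta(q_*)=\sigma_b^2-q_*(1-\chi_*)\le\sigma_b^2-m(1-\chi_*)$. ∎

**Lemma 11 (Arc length).** *Let $0<v\le q$, $t>0$, $a=t\sigma_w^2$ and $s=\sqrt q\,\xi$. Then*
$$\mathbb E\sqrt{1+a\phi'(s)^2}\le1+\frac{t\chi(v)}2,\qquad \mathbb E\Big[\sqrt{1+a\phi'(s)^2}\;e^{-a\phi(s)^2/2v}\Big]\le1+\frac{t\Delta(v)}{2v}.$$

*Proof.* Both integrands are nonincreasing in $|s|$, so we may take $q=v$. The first bound follows from $\sqrt{1+z}\le1+z/2$.

For the second, let $r(s)=(s^2+a\phi(s)^2)^{1/2}$ for $s>0$. Then $rr'=s+a\phi\phi'$, and expanding squares gives
$$1+a\phi'^2=r'^2+a(\phi-s\phi')^2/r^2 .$$
Since $r^2r'=r(s+a\phi\phi')\ge s^2$,
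$$\sqrt{1+a\phi'^2}\le r'+\frac{a(\phi-s\phi')^2}{2r^2r'}\le r'+\frac a2\Big(\frac\phi s-\phi'\Big)^2 .$$
The expectation equals $2(2\pi v)^{-1/2}\int_0^\infty\sqrt{1+a\phi'^2}\,e^{-r^2/2v}\,ds$. The term $r'$ contributes exactly $1$. By $r\ge s$ and (2), the other term contributes at most $t\Delta(v)/2v$. ∎

**Lemma 12.** *For all $T\ge1$ and $\eta,\delta>0$ there is $s>0$ with the following property. Given $t\le T$ and $N\times N$ matrices $A_1,\dots,A_t$ of norm at most $K$, there is a set $\mathcal R_t$ of at most $e^{\delta N}$ points, depending only on these matrices, such that every sequence $w_j=A_jw_{j-1}+e_j$ with $\|e_j\|_1\le s\sqrt N$ satisfies*
$$\operatorname{dist}(w_t-A_t\cdots A_1w_0,\ \mathcal R_t)\le\eta .$$

*Proof.* Put $\eta'=\eta/(TK^T)$. Round each coordinate of each $e_j$ toward zero to a multiple of $\eta'/\sqrt N$. This changes $e_j$ by at most $\eta'$, and hence $w_t$ by at most $\eta$.

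Each rounded vector corresponds to a point of $\mathbb Z^N$ with $\ell_1$-norm at most $sN/\eta'$. For any $a>0$, there are at most $e^{asN/\eta'}(\sum_{n\in\mathbb Z}e^{-a|n|})^N$ such points. Taking $a$ large and then $s$ small makes this at most $e^{\delta N/T}$. Let $\mathcal R_t$ consist of the sums $\sum_jA_t\cdots A_{j+1}\hat e_j$ over all rounded vectors $\hat e_j$. ∎

**Lemma 13.** *For each $\varepsilon\in(0,1)$ there are $c,\tau>0$ such that the following holds for large $N$. Fix $x\in\mathcal X$ and $w\in\mathbb R^N$, and put $q=q(x)$ and $h=Wx+b$. With probability at least $1-e^{-cN}$, we have $|\hat V(h)-V(q)|\le\varepsilon$ and*
$$\|\operatorname{diag}(\phi'(h'))Ww\|^2\le(\chi(q)+\varepsilon)\|w\|^2\qquad\text{whenever }\|h'-h\|\le\tau\sqrt N .$$

*Proof.* The first claim is Hoeffding's inequality. For the second, take $\|w\|=1$ and $z=\sqrt NWw$. The pairs $(h_i,z_i)$ are i.i.d. centered Gaussian, with $\mathbb Ez_i^2=\sigma_w^2$ and some correlation $\varrho$. By (G5),
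$$\mathbb E\,\phi'(h_i)^2z_i^2=\sigma_w^2\,\mathbb E\big[\phi'(\sqrt q\,\xi)^2(\varrho^2\xi^2+1-\varrho^2)\big]\le\chi(q).$$
Choose a large constant $A$. By Bernstein's inequality, outside an event of exponentially small probability,
$$\frac1N\sum_i\phi'(h_i)^2z_i^2\le\chi(q)+\frac\varepsilon3,\qquad\frac1N\sum_iz_i^2\mathbf 1\{|z_i|>A\}\le\frac\varepsilon3 .$$
Replacing $h$ by $h'$ increases the first average by at most $2\beta A^2\tau+\varepsilon/3$. Take $\tau$ small. ∎

**Lemma 14.** *For fixed $L$, as $N\to\infty$,*
$$\sup_{x\in\mathbb R^N}\Big|\frac1N\|J_L(x)\|_F^2-\prod_{\ell\le L}\hat\chi(h^\ell(x))\Big|\to0\quad\text{in probability}.$$

*Proof.* Fix matrices $D$ and $J$ with $\|D\|\le1$ and $\|J\|\le K^L$. The variable $\|DWJ\|_F/\sqrt N$ has second moment $\sigma_w^2\|D\|_F^2\|J\|_F^2/N^2$. It is $(\sigma_wK^L/N)$-Lipschitz in the standardized entries of $W$. By (G1), it differs from the root of its second moment by more than $\eta$ with probability at most $e^{-cN^2}$, where $c=c(L,\eta)$ and $N$ is large.

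Apply this layer by layer to each deterministic sequence of diagonal matrices with entries in $\{0,1/N,\dots,1\}$. There are only $(N+1)^{NL}$ such sequences, so a union bound applies. On $\mathcal W_L$, rounding the matrices $D^\ell(x)$ to this grid changes both terms in the statement by $O_L(1/N)$. ∎

### 4.2. Proofs for the Ordered and Critical Phases

#### 4.2.1. Proof of Proposition 1

The case $k=0$ is immediate. Let $k\ge1$ and $v=q\wedge q_*$, so that $V(v)\le q_*$. We partition the sample space into events, each with a label $m$:

- the event $\{\hat V(h)>V(v)\}$, with $m=V(v)$;
- the events $\{me^{-1/N}<\hat V(h)\le m\}$, with $m=V(v)e^{-j/N}$ for integers $j\ge0$.

At most $CN$ of these events are nonempty. On each nonempty event, $m\in[\sigma_b^2,q_*]$ and $\hat V(h)\wedge q_*\ge me^{-1/N}$.

Fix one such event, and put $t=kv/(N\chi_*m)$ and $a=t\sigma_w^2$. Expanding the product shows that $\Gamma_k(h)\le k!(Nt)^{-k}\prod_i(1+a\phi'(h_i)^2)$. Using $k!\le e\sqrt k\,(k/e)^k$, we obtain on this event
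$$\Gamma_k(h)^{1/2}\Big(\frac v{\hat V(h)\wedge q_*}\Big)^{k/2}\le eN^{1/4}\Big(\frac{\chi_*}e\Big)^{k/2}\prod_i\sqrt{1+a\phi'(h_i)^2}. \tag{4}$$

We claim that the last product is at most $e^{A}\prod_i\psi(h_i)$, where $\psi\ge0$ is even and nonincreasing in $|s|$, $\mathbb E\psi(h_1)\le1+y$, and $A+Ny\le k/2$.

*First event.* Take $A=0$, $\psi=\sqrt{1+a\phi'^2}$ and $y=t\chi(v)/2$. Inequality (3) with $m=V(v)$ reads $v\chi(v)\le\chi_*m$. Hence $Ny\le k/2$.

*Other events.* Multiply the product by $\exp(Nt(m-\hat V(h))/2v)\ge1$. This gives
$$A=\frac{Nt(m-\sigma_b^2)}{2v},\qquad\psi=\sqrt{1+a\phi'^2}\,e^{-a\phi^2/2v},\qquad y=\frac{t\Delta(v)}{2v}.$$
By (3), $A+Ny\le Nt\chi_*m/2v=k/2$.

In both cases, Lemma 11 gives $\mathbb E\psi(h_1)\le1+y$, which proves the claim. Since $v,m\in[\sigma_b^2,q_*]$, Lemma 10 also gives $ck/N\le y\le Ck/N$. Thus $(1+y)^N\le e^{Ny-c_0k^2/N}$. By independence and (G5),
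$$\mathbb E\Big[(1+\|h\|^2)\,e^A\prod_i\psi(h_i)\Big]\le(1+Nq)\,e^{k/2-c_0k^2/N}.$$
Insert this into (4) and sum over the events. ∎

#### 4.2.2. Proof of Proposition 2

Let $k\ge1$, and write $\operatorname{vol}(A)=\det(A^\top A)^{1/2}$ for an $N\times k$ matrix $A$. Consider one layer with input $x$, preactivation $h$ and $D=\operatorname{diag}\phi'(h)$. Let $U$ have $k$ orthonormal columns. Changing the orthonormal basis of its range preserves $\operatorname{vol}(DWU)$, so we may assume that columns $2,\dots,k$ are orthogonal to $x$.

By (1), the entries of $WU$ are independent given $h$. Those in columns $2,\dots,k$ are centered with variance $\sigma_w^2/N$. Those in the first column have second moment at most $(\sigma_w^2/N)(1+\|h\|^2/\sigma_b^2)$.

Two distinct permutations differ in at least two positions, so all cross terms in a squared $k\times k$ minor of $WU$ have conditional mean zero. The Cauchy–Binet formula gives
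$$\mathbb E[\operatorname{vol}(DWU)^2\mid h]\le(1+\|h\|^2/\sigma_b^2)\,\Gamma_k(h).$$

Now put $Y_t=\operatorname{vol}(J_t(x)U)\,(q(x^t)\wedge q_*)^{-k/2}$. Apply the last bound to an orthonormal basis of the range of $J_{t-1}(x)U$; if that range has dimension below $k$, then $Y_t=0$. Jensen's inequality and Proposition 1 give
$$\mathbb E[Y_t\mid\text{layers }1,\dots,t-1]\le CN^3e^{-c_0k^2/N}\,Y_{t-1}.$$
Hence $\mathbb E\operatorname{vol}(J_T(x)U)\le(q_*/\sigma_b^2)^{k/2}(CN^3)^Te^{-c_0k^2T/N}$.

Finally, $\omega_k(J)\le\|\wedge^kJ\|_F\le\sum_U\operatorname{vol}(JU)$, where $U$ runs over the at most $2^N$ coordinate frames. ∎

#### 4.2.3. Proof of Proposition 3

Put $R=r\sqrt N$ and $A_t=D^t(x)W^t$. If $\|y-x\|\le R$, then on $\mathcal W_T$,
$$\|h^t(y)-h^t(x)\|\le K^TR\qquad(t\le T). \tag{5}$$
By Taylor's formula, the vectors $w_t=(f_t(y)-f_t(x))/R$ satisfy $w_t=A_tw_{t-1}+e_t$ with $\|w_0\|\le1$ and $\|e_t\|_1\le\beta K^{2T}r\sqrt N$. For small $r$, Lemma 12 places $w_T-J_T(x)w_0$ within $1/4$ of a fixed set of at most $e^N$ points.

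By comparing volumes, the image of the unit ball under $J_T(x)$ has a $1/2$-net of size at most $5^N\prod_i\max(1,s_i)$, where $s_i$ are the singular values. This equals $5^N\max_k\omega_k(J_T(x))$.

Adding the two nets gives a cover of the required size by balls of radius $3R/4$. The image lies in the convex set $\mathcal X$, so we may project the centers onto $\mathcal X$. The slack in the radius lets us take rational centers. Choosing the first admissible family in a fixed enumeration makes the cover measurable. ∎

#### 4.2.4. Proof of Proposition 4

Let $\varepsilon\in(0,1)$ be chosen below, take $c,\tau$ from Lemma 13, and let $T\ge1/\varepsilon$. Fix a unit vector $z$. For $\|y-x\|\le r\sqrt N$, the vectors $w_t=J_t(y)z$ satisfy
$$w_t=D^t(x)W^tw_{t-1}+e_t,\qquad e_t=(D^t(y)-D^t(x))W^tw_{t-1}.$$
On $\mathcal W_t$, the bound (5) and Cauchy–Schwarz give $\|e_t\|_1\le\beta K^{2T}r\sqrt N$.

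Put $\eta=\chi_*^{T/2}/(2TK^T)$. Take $r$ so small that $K^Tr\le\tau$ and Lemma 12 applies with $\delta=c/2$. On $\mathcal W_{t-1}$, the possible values of $w_{t-1}$ then have an $\eta$-net of size at most $e^{cN/2}$ that depends only on the first $t-1$ layers. Off $\mathcal W_{t-1}$, take this net to be $\{0\}$.

Call layer $t$ *good* if the conclusion of Lemma 13 holds for the input $x^{t-1}$ and every $w$ in the net. Given the earlier layers, layer $t$ is bad with probability at most $e^{-cN/2}$. Therefore more than $\varepsilon T$ layers are bad with probability at most $2^Te^{-c\varepsilon NT/2}$.

Suppose that $\mathcal W_T$ holds and at most $\varepsilon T$ layers are bad. With $q_t=q(x^{t-1})$, Lemma 10(b) gives
$$|q_{t+1}-q_*|\le\vartheta|q_t-q_*|+\varepsilon+\sigma_w^2\mathbf 1\{t\text{ is bad}\}.$$
Summing yields $\sum_{t\le T}|q_t-q_*|\le C\varepsilon T$. Here and below, $C$ is independent of $\varepsilon$.

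Moreover, $\|w_t\|\le a_t\|w_{t-1}\|+2K\eta$, where $a_t=\sqrt{\chi(q_t)+\varepsilon}\le K$ for good layers and $a_t=K$ for bad layers. Since $\chi$ is Lipschitz on $\mathcal I$, we have $\prod_ta_t\le\chi_*^{T/2}e^{C\varepsilon T}$. The choice of $\eta$ then gives $\|w_T\|\le2\chi_*^{T/2}e^{C\varepsilon T}$ for every $y$ in the ball.

Take a union bound over a $1/2$-net of at most $5^N$ unit vectors $z$. We obtain
$$\mathbb P\big(\mathcal W_T\cap\{\Lambda(x)>4\chi_*^{T/2}e^{C\varepsilon T}\}\big)\le5^N2^Te^{-c\varepsilon NT/2}.$$
Choose $\varepsilon$ with $\sqrt{\chi_*}\,e^{C\varepsilon}<\lambda$. For large $T$ and $N$, the claim follows with $c_1=c\varepsilon/4$. ∎

#### 4.2.5. Proof of Theorem 5

We may assume $\lambda<K$. Fix $\sqrt{\chi_*}<\lambda_1<\lambda_2<\lambda_3<\lambda$, and take $c_1,T_1$ from Proposition 4 for $\lambda_1$. Set
$$\kappa=\frac{c_1}{2\log K},\qquad\delta=\frac{\min(c_1/2,\ c_0\kappa^2)}{\log(K/\lambda_1)},\qquad C_3=6eC_1 .$$
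These constants do not depend on $T$. We can therefore fix $T\ge T_1$ with $C_3^{1/\delta}<(\lambda_2/\lambda_1)^T$. Then fix $r$ small enough for Propositions 3 and 4.

**One block.** Let $n(x)$ be the number of balls in Proposition 3, with $n(x)=0$ off $\mathcal W_T$. Let $H(x)=(\Lambda(x)/\lambda_1^T)^{\delta N}$, which is at most $(K/\lambda_1)^{\delta NT}$ on $\mathcal W_T$. We bound $\mathbb E[\mathbf 1_{\mathcal W_T}\omega_k(J_T(x))H(x)]$ in two cases.

- If $k>\kappa N$, Proposition 2 and the choice of $\delta$ give the bound $C_1^N(CN^3)^T$.
- If $k\le\kappa N$, the event $\{\Lambda(x)\le\lambda_1^T\}$ contributes at most $C_1^N(CN^3)^T$ by Proposition 2. By Proposition 4, its complement contributes at most $K^{\kappa NT}(K/\lambda_1)^{\delta NT}e^{-c_1NT}\le1$.

Summing over $k$, we find for large $N$ that
$$\sup_{x\in\mathcal X}\mathbb E[n(x)H(x)]\le C_3^N. \tag{6}$$

**A fixed number of blocks.** Split the layers into consecutive blocks of length $T$. Cover $\mathcal X$ by $\lceil1/r\rceil^N$ balls of radius $r\sqrt N$ with centers in $\mathcal X$. These centers form generation $0$ of a tree. The children of a center in generation $j-1$ are the centers given by Proposition 3 for block $j$.

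Let $S_n$ be the sum of $\prod_{j\le n}H_j(x_{j-1})$ over all paths $x_0,\dots,x_n$ in the tree, where $H_j$ refers to block $j$. Generations $0,\dots,j-1$ are independent of block $j$. Hence (6) gives $\mathbb ES_n\le\lceil1/r\rceil^NC_3^{nN}$.

On $\mathcal W_{nT}$, every $y\in\mathcal X$ has a path with $\|f_{jT}(y)-x_j\|\le r\sqrt N$ for all $j\le n$. By the chain rule, $(\|J_{nT}(y)\|/\lambda_1^{nT})^{\delta N}\le S_n$. Markov's inequality shows that, with probability at least $1-e^{-N}-nTe^{-N/2}$,
$$X:=\sup_{y\in\mathcal X}\|J_{nT}(y)\|\le\lambda_1^{nT}\big(e\lceil1/r\rceil\, C_3^n\big)^{1/\delta}.$$
Fix $n$ so large that the right side is at most $\lambda_2^{L_0}$, where $L_0=nT$. For large $N$, we get $\mathbb P(X>\lambda_2^{L_0})\le e^{-N/3}$.

**All depths.** We always have $X\le\prod_{\ell\le L_0}\|W^\ell\|$. For $p=cN$ with $c$ small, Cauchy–Schwarz and (G2) give
$$\mathbb EX^p\le\lambda_2^{pL_0}+e^{-N/6}K_1^{pL_0}\le2\lambda_2^{pL_0}.$$
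The first layer maps $\mathbb R^N$ into $\mathcal X$. So $\operatorname{Lip}(f_L)$ is bounded by a product of independent factors, namely $\lfloor(L-1)/L_0\rfloor$ copies of $X$ and at most $L_0$ operator norms. For large $N$, this gives $\mathbb E\operatorname{Lip}(f_L)^p\le(C\lambda_3^L)^p$ for every $L$. Therefore
$$\mathbb P\big(\operatorname{Lip}(f_L)>eC\lambda^L\text{ for some }L\big)\le e^{-p}\sum_{L\ge1}(\lambda_3/\lambda)^{pL}\le e^{-p}.\qquad∎$$

### 4.3. Proofs for the Chaotic Phase

#### 4.3.1. Proof of Proposition 6

Write $d=d(x,y)$ and $d'=d(F(x),F(y))$. We may assume $d>0$. Let $y_0$ be the projection of $y$ onto $\mathbb Rx$, and put $m=Wy_0+b$. Then
$$F(y)=\phi(m+\sigma_wd\,g),$$
where $g$ is standard Gaussian and independent of $(m,F(x))$.

**Small distances are unlikely.** Condition on $(m,F(x))$. On $\mathcal G$, at least $n=\lceil N/(2\sigma_w^2)\rceil$ coordinates of $Wy+b$ satisfy $\phi'^2\ge1/(2\sigma_w^2)$. Fix a set $S$ of $n$ coordinates. Restricted to the event that all of them satisfy this inequality, the law of $F(y)_S$ has density at most $d^{-n}$.

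On $\mathcal G$ we also have $\|F(y)-\phi(m)\|\le Kd\sqrt N$. So if $d'\le sd$, then $F(y)_S$ lies in a fixed cylinder of length $2Kd\sqrt N$ and radius $sd\sqrt N$. Since $n$ is proportional to $N$, this cylinder has volume at most $2Kd\sqrt N(Csd)^{n-1}$. Summing over the at most $2^N$ sets $S$ gives
$$\mathbb P(\mathcal G\cap\{d'\le sd\})\le(C_4s)^{n-1}\qquad\text{for all }s>0 .$$
Integrating this tail, we obtain
$$\mathbb E[\mathbf 1_{\mathcal G}(d/d')^j]\le2C_4^j\qquad\text{for }0<j\le(n-1)/2. \tag{7}$$

**Close pairs separate.** Fix $\theta\in(1,\sqrt{\chi_*})$ and a small $\varepsilon>0$. Let $D=\operatorname{diag}\phi'(m)$, and write $F(y)=\phi(m)+\sigma_wdDg+e$. Then $|e_i|\le\sigma_wd|g_i|\min(1,\beta\sigma_wd|g_i|)$. Let $P$ be the projection onto $F(x)^\perp$.

If $d\le d_0$ for a small constant $d_0$, each of the following holds outside an event of exponentially small probability.

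- $\|e\|\le\varepsilon d\sqrt N$, by Bernstein's inequality.
- $\hat\chi(m)\ge\chi_*-\varepsilon$, by Hoeffding's inequality and $q(y_0)\le q(y)\le q_*$.
- $\|P\phi(m)+\sigma_wdPDg\|\ge\sigma_wd(\|D\|_F-\varepsilon\sqrt N)$, by (G4), (G1) and $\|PD\|_F^2\ge\|D\|_F^2-1$.

Since $d'\sqrt N=\|PF(y)\|$, these imply $d'\ge\theta d$ when $\varepsilon$ is small. Thus $\mathbb P(d'<\theta d)\le e^{-cN}$. By (7) and Cauchy–Schwarz, for small $u$ and $d\le d_0$,
$$\mathbb E[\mathbf 1_{\mathcal G}(d/d')^p]\le\theta^{-p}+\sqrt2\,C_4^p\,e^{-cN/2}\le2\theta^{-p}.$$
For $d>d_0$, (7) gives $\mathbb E[\mathbf 1_{\mathcal G}\,d'^{-p}]\le2(C_4/d_0)^p\le C_2^p$. ∎

#### 4.3.2. Proof of Theorem 7

(a) Take $x$ with $q(x)=q_*$. By induction and the law of large numbers, $\hat V(h^\ell)\to q_*$ and $\hat\chi(h^\ell)\to\chi_*$ in probability. Now use Lemma 14 and $\|J\|^2\ge\|J\|_F^2/N$.

(b) Take $u,\theta,C_2$ and $p=uN$ from Proposition 6. For a probability measure $\nu$ on $\mathcal X_*=\{x\in\mathcal X:q(x)\le q_*\}$, define its energy by
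$$\mathcal E(\nu)=\iint d(x,y)^{-p}\,d\nu(x)\,d\nu(y).$$
Let $\nu_0$ be uniform on $[-a,a]^N$, where $\sigma_b^2+\sigma_w^2a^2=q_*$. The volume bound for a cylinder gives $\nu_0\{y:d(x,y)\le s\}\le(Cs)^{N-1}$, so $\mathcal E(\nu_0)\le2C^p$. Fix a constant $\rho\in(0,1/(\theta C_2)]$ such that $\mathcal E(\nu_0)\le\rho^{-p}$ for large $N$. Then fix $\alpha>0$ with
$$\alpha<u,\qquad 2\alpha<u\log\theta,\qquad\sigma_w\sqrt\alpha<\sigma_b/2 .$$

Let $\nu$ be any deterministic probability measure on $\mathcal X_*$ with $\mathcal E(\nu)\le\rho^{-p}$, and apply one fresh layer. All $o(1)$ terms below are uniform in $\nu$.

**Some inputs cancel part of the bias.** We can write
$$W=\Big(I-\frac{bb^\top}{\|b\|^2}\Big)W'-\frac{\sigma_w}{\sqrt N}\frac b{\|b\|}\zeta^\top,$$
where $W'$ is a copy of $W$, $\zeta$ is standard Gaussian, and $b,W',\zeta$ are independent. Put $s(x)=\sigma_w\langle\zeta,x\rangle/(\sigma_bN)$.

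Draw $n=\lceil e^{\alpha N/2}\rceil$ independent points from $\nu$. Since $d(x,y)\le\|x-y\|/\sqrt N$, Markov's inequality shows that a given pair is within distance $\rho\sqrt N/e$ with probability at most $e^{-uN}$. With probability $1-o(1)$, no pair is that close.

By (G3) and (G1), the maximum of $s$ over these points then lies in $[\varepsilon,1]$ with probability $1-o(1)$, for a constant $\varepsilon\in(0,1)$. So some point falls in $\mathcal S=\{x:\varepsilon\le s(x)\le1\}$. Given $\zeta$, this has probability at most $n\,\nu(\mathcal S)$. Hence $\nu(\mathcal S)\ge e^{-\alpha N}$ with probability $1-o(1)$.

**These inputs are less saturated.** Condition on $\zeta$ and fix $x\in\mathcal S\cap\mathcal X_*$. The vector $Wx+b$ differs from $W'x+(1-s(x))b$ in norm by at most
$$\big|\langle b/\|b\|,W'x\rangle\big|+\big|\|b\|-\sigma_b\sqrt N\big| ,$$
which is bounded in probability uniformly in $x$. The vector $W'x+(1-s(x))b$ has i.i.d. centered Gaussian entries with variance at most $q_0=q_*-\varepsilon\sigma_b^2$.

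By Lemma 10(a), $V(q_0)<q_*$ and $\chi(q_0)=\chi_*+3\varepsilon_0$ for some $\varepsilon_0>0$. Both $\hat V$ and $\hat\chi$ are $(C/\sqrt N)$-Lipschitz. Thus, with probability $1-o(1)$, the point $x$ belongs to
$$\mathcal A=\{y:\ \hat V(Wy+b)\le q_*,\ \ \hat\chi(Wy+b)\ge\chi_*+2\varepsilon_0\}.$$
Applying Fubini's theorem and Markov's inequality under $\nu(\cdot\mid\mathcal S)$, we get $\nu(\mathcal A)\ge e^{-\alpha N}/2$ with probability $1-o(1)$.

**The energy is restored.** By Proposition 6 and the choice of $\rho$,
$$\mathbb E\Big[\mathbf 1\{\|W\|\le K\}\iint_{\mathcal A\times\mathcal A}d(F(x),F(y))^{-p}\,d\nu\,d\nu\Big]\le3(\theta\rho)^{-p}.$$
Let $\nu'$ be the image of $\nu(\cdot\mid\mathcal A)$ under $F$. It is a probability measure on $\mathcal X_*$. By Markov's inequality, with probability $1-o(1)$,
$$\mathcal E(\nu')\le4e^{2\alpha N}N(\theta\rho)^{-p}\le\rho^{-p}.$$

Start from $\nu_0$ and repeat this step for layers $1,\dots,L$, conditioning each time on the earlier layers. With probability $1-o(1)$, a set of inputs of positive $\nu_0$-measure survives all $L$ selections. Each surviving input satisfies $\hat\chi(h^\ell)\ge\chi_*+2\varepsilon_0$ for all $\ell\le L$. Lemma 14 completes the proof. ∎

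### 4.4. Proofs for Tied Weights

For an $N\times N$ matrix $B$, put $\Theta(B)=\sum_{k=0}^Nk!N^{-k}\|\wedge^kB\|_F^2$. If $D=\operatorname{diag}\phi'(h)$, then $\Theta(\sigma_wD)=\sum_k\Gamma_k(h)$.

**Lemma 15.** *Let $B$ be deterministic with $\|B\|\le K_0$, and let $A=I-GB$.*

*(a) $\mathbb E(\det A)^2=\Theta(B)$.*

*(b) $\mathbb E|\det A|\ge e^{-CN^{2/3}}\Theta(B)^{1/2}$, where $C=C(K_0)$.*

*(c) If $\|B\|_F^2\le(1-\varepsilon)N$, then $\mathbb P(\det A\le0)\le e^{-cN}$ for large $N$, where $c=c(K_0,\varepsilon)$.*

*Proof.* By the singular value decomposition and the orthogonal invariance of $G$, we may take $B$ diagonal.

(a) Let $S,S'$ be index sets of equal size. The minor $\det A_{S,S'}$ is a signed sum of the minors $\det(GB)_{S\setminus E,\,S'\setminus E}$ over $E\subset S\cap S'$. These terms are orthogonal in $L^2$. Each has second moment $k!N^{-k}\prod_{i\in S'\setminus E}B_{ii}^2$, where $k=|S'\setminus E|$. Hence $\mathbb E(\det A_{S,S'})^2\le\Theta(B)$, with equality for the full determinant.

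(b) Let $H=\log\det(A^\top A+\eta^2I)$ with $\eta=N^{-1/3}$. Expanding in minors gives
$$\mathbb Ee^H\le\sum_j\binom Nj^2\eta^{2j}\,\Theta(B)\le(1+\eta)^{2N}\Theta(B).$$
The gradient of $H$ in $A$ is $2A(A^\top A+\eta^2I)^{-1}$, which has Frobenius norm at most $\sqrt N/\eta$. So $H$ is $(K_0/\eta)$-Lipschitz in $\sqrt NG$. By (G1) and Jensen's inequality,
$$\mathbb E(\det A)^4\le\mathbb Ee^{2H}\le e^{2K_0^2/\eta^2}(\mathbb Ee^H)^2\le e^{CN^{2/3}}\Theta(B)^2 .$$
Now use Hölder's inequality $\mathbb E(\det A)^2\le(\mathbb E|\det A|)^{2/3}(\mathbb E(\det A)^4)^{1/3}$.

(c) Let $n=\lceil\sqrt N\rceil$ and fix a unit vector $z$. Apply Gram–Schmidt to $z,BGz,(BG)^2z,\dots$ to obtain orthonormal vectors $u_1,\dots,u_n$. If the span stops growing, extend the family by a fixed rule. Each $u_{j+1}$ is determined by $Gu_1,\dots,Gu_j$, so $Gu_1,\dots,Gu_n$ are independent $\mathcal N(0,I/N)$ vectors.

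By (G2) and (G1), outside an event of exponentially small probability, $BG$ has norm at most $1-\varepsilon/4$ on the span of $u_1,\dots,u_n$. Then $\|(BG)^nz\|\le(1-\varepsilon/4)^n$. A union bound over the coordinate vectors $z$ gives $\|(BG)^n\|\le\sqrt N(1-\varepsilon/4)^n<1$. So $BG$ has spectral radius below one, and $\det A=\det(I-BG)>0$. ∎

#### 4.4.1. Proof of Theorem 9

The map $h\mapsto h-W\phi(h)$ is a bounded $C^1$ perturbation of the identity. It is therefore proper and has degree one. Almost surely $b$ is a regular value, so $\mathcal Z=1+2\mathcal Z_-$. Here $\mathcal Z_-$ counts the equilibria with $\det(I-WD)<0$, where $D=\operatorname{diag}\phi'(h)$.

Let $\gamma_q$ be the density of $\mathcal N(0,qI)$. The area formula in $b$, followed by averaging over $W$, gives the Kac–Rice identity
$$\mathbb E\mathcal Z=\int\gamma_{\hat V(h)}(h)\,\mathbb E\big[|\det(I-WD)|\ \big|\ W\phi(h)+b=h\big]\,dh. \tag{8}$$
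The same identity holds for $\mathcal Z_-$ with the negative part of the determinant.

Use (1) with $x=\phi(h)$ and $q=\hat V(h)$, and put $R=I-MD$. Since $0\le s\phi(s)\phi'(s)\le\phi(s)^2$,
$$\det R=1-\frac{\sigma_w^2}{Nq}\sum_ih_i\phi(h_i)\phi'(h_i)\in[\sigma_b^2/q,\,1].$$
Conditionally, $I-WD$ has the law of $(I-GB)R$, where $B=\sigma_w\Sigma^{1/2}DR^{-1}$.

The matrices $\Sigma^{\pm1/2}$ and $R^{\pm1}$ differ from the identity by rank at most one, so each has at most one singular value above $1$. Moreover, $\|\Sigma^{\pm1/2}\|\le C$ and $\|R^{\pm1}\|\le C(1+\|h\|/\sqrt N)$. Using $\|\wedge^k(XYZ)\|_F\le\omega_k(X)\|\wedge^kY\|_F\,\omega_k(Z)$, we obtain
$$\frac{c}{1+\|h\|^2/N}\le\frac{\Theta(B)}{\sum_k\Gamma_k(h)}\le C(1+\|h\|^2/N). \tag{9}$$

**Part (a).** Let $\pi(h)=\mathbb P(\det(I-GB)<0)$. By Lemma 15(a) and Cauchy–Schwarz, the conditional mean of the negative part of the determinant is at most $(\Theta(B)\pi(h))^{1/2}$.

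At most $CN$ sets of the form $\mathcal H_q=\{h:qe^{-1/N}\le\hat V(h)\le q\}$, with $q\in\mathcal I$, cover $\mathbb R^N$. On $\mathcal H_q$ we have $\gamma_{\hat V(h)}(h)\le\sqrt e\,\gamma_q(h)$. Hence (8) and (9) give
$$\mathbb E\mathcal Z_-\le CN\sup_{q\in\mathcal I}\sum_{k=0}^N\mathbb E_{h\sim\gamma_q}\big[\mathbf 1_{\mathcal H_q}(1+\|h\|^2)\,\Gamma_k(h)^{1/2}\pi(h)^{1/2}\big]. \tag{10}$$
Let $\kappa>0$ be a small constant. On $\mathcal H_q$, the ratio in Proposition 1 is at least $1$. So each term with $k>\kappa N$ is at most $CN^3e^{-c_0\kappa^2N}$.

For the remaining terms, fix a small $\varepsilon>0$. Outside a set of exponentially small $\gamma_q$-measure,
$$|\hat V(h)-V(q)|\le\varepsilon,\qquad\hat\chi(h)\le\chi(q)+\varepsilon,\qquad\|h\|^2\le2qN .$$
If also $h\in\mathcal H_q$, then $|V(q)-q|\le2\varepsilon$ for large $N$. Lemma 10 gives $|q-q_*|\le2\varepsilon/(1-\vartheta)$, and so $\hat\chi(h)\le(1+\chi_*)/2<1$.

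For such $h$, the matrix $B-\sigma_wD$ has rank at most two and bounded norm. Thus $\|B\|\le C$ and $\|B\|_F^2/N\le\hat\chi(h)+o(1)$, and Lemma 15(c) shows that $\pi(h)$ is exponentially small. By Cauchy–Schwarz,
$$\mathbb E_{h\sim\gamma_q}\big[\mathbf 1_{\mathcal H_q}(1+\|h\|^2)\,\pi(h)^{1/2}\big]\le e^{-cN},$$
uniformly in $q$, with $c$ independent of $\kappa$. Also $\Gamma_k(h)^{1/2}\le\sigma_w^k\le K^{\kappa N}$ for $k\le\kappa N$. Taking $\kappa=c/(2\log K)$ makes (10) exponentially small. Both claims now follow from $\mathcal Z=1+2\mathcal Z_-$.

**Part (b).** Let $\mathcal H$ be the set of $h$ for which $\hat V(h)$ and $\|h\|^2/N$ are within $C/\sqrt N$ of $q_*$ and $\hat\chi(h)\ge(1+\chi_*)/2$. By Chebyshev's inequality, $\mathcal H$ has $\gamma_{q_*}$-measure at least $1/2$ for large $C$ and $N$. On $\mathcal H$,
$$\log\frac{\gamma_{\hat V(h)}(h)}{\gamma_{q_*}(h)}=-\frac N2\Big[\log\frac{\hat V(h)}{q_*}+\frac{\|h\|^2}N\Big(\frac1{\hat V(h)}-\frac1{q_*}\Big)\Big]=O(1),$$
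because the first-order terms cancel.

For $t>0$ we have $k!\ge(Nt)^ke^{-Nt}$. Therefore
$$\sum_k\Gamma_k(h)\ge e^{-Nt}\prod_i\big(1+t\sigma_w^2\phi'(h_i)^2\big)\ge\exp\Big(Nt(\hat\chi(h)-1)-\tfrac12Nt^2\sigma_w^4\Big).$$
For a small constant $t$, this is at least $e^{cN}$ on $\mathcal H$. On $\mathcal H$ we also have $\|B\|\le C$ and $\det R\ge c$. Combining (8), (9) and Lemma 15(b) proves the claim. ∎

## 5. Discussion on Other Input Layers and Activations

The choice of input dimension $N$ is not a restriction for the upper bound. Suppose the first weight matrix has size $N\times d$ for an arbitrary $d$. Theorem 5 controls layers $2,\dots,L$ on all of $\mathbb R^N$, so with the same probability
$$\operatorname{Lip}(f_L)\le C\,\|W^1\|\,\lambda^{L-1}\qquad\text{for all }L\ge2 .$$
This remains true if the first layer is chosen after the others have been seen.

Some shape condition on $\phi$ is needed. Lemma 14 uses only $0\le\phi'\le1$. Hence, if the variance map of another activation has a second fixed point with $\chi>1$, inputs started there make the Lipschitz constant grow exponentially, however stable the first fixed point is. Assumption 1 excludes this, and it also gives the monotonicity of $\Delta$ on which Proposition 1 rests.

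## 6. Conclusion

For Gaussian networks with sigmoid activations and nonzero biases, the global Lipschitz constant has the mean-field exponential rate exactly when $\chi_*\le1$. The edge of chaos is therefore the exact threshold for global contraction at large depth. It also separates a unique equilibrium from an exponentially large expected number of equilibria.

Three questions remain open. We have not determined the worst-case rate in the chaotic phase. We have not shown that multiple equilibria exist there with high probability. Finally, Theorem 9 does not exclude periodic orbits, so it does not decide whether iterating a single tied layer converges from every initial state throughout the ordered phase.
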